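# The Polynomial-Time Price of Outliers in Low-Rank Linear Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a polynomial-time method can estimate a $p\times q$ matrix of rank $s$ from $n$ samples, an $\eta$ fraction of which is corrupted. Let $p\ge q$ and $d=pq$. In the high-dimensional regime $sp\le n\le d/\mathrm{polylog}(d)$, we identify the rate

$$\sqrt{\frac{sp}{n}}+\sqrt\eta\,\min\Big\{\Big(\frac{sd}{n}\Big)^{1/4},\Big(\frac dn\Big)^{1/2}\Big\}$$

up to logarithmic factors, both for matrix means and for learning with convex Lipschitz losses. The lower bound holds already for Gaussian inliers. It rests on a new testing problem which we prove hard for low-degree polynomials, and it applies to all polynomial-time methods under the low-degree hypothesis. The upper bound is unconditional and is attained by a spectral filter, for covariates with sub-exponential marginals and arbitrary label noise. This shows how far the low-rank guarantees of Merad and Gaïffas can be improved: their corruption factor $\sqrt{sp}$ can be reduced to at most $(sp)^{1/4}$, but a polynomial dependence on the dimension remains.

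## 1 Introduction

Low-rank matrices can be learned from far fewer samples than they have entries, and outliers do not change this if computation is unlimited [6]. Efficient methods are less well understood. Most either assume clean covariates [4, 5] or need a sample as large as the ambient dimension [2, 17].

Merad and Gaïffas [1] reduce robust sparse learning to estimating gradients in a dual norm. For vanilla and group sparsity, they give efficient gradient estimators that tolerate $\eta$-corruption at nearly the optimal rate. For low rank, the dual norm is the operator norm, and their estimator CM-MOM tolerates only $O(\log(1/\delta))$ outliers at confidence $1-\delta$. They list $\eta$-corruption as a possible improvement. Running CM-MOM with order $\eta n$ blocks on gradients with identity covariance gives a learning error of order $\sqrt{sp\,\eta}$, up to logarithms and data splitting.

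This leads to the following question: *what is the smallest factor that an efficient low-rank method can have in front of $\sqrt\eta$?*

### 1.1 Main contributions

Set $\varphi=1+d/n$ and

$$\Gamma_s=\min\{(s\varphi)^{1/4},\varphi^{1/2}\},\qquad \mathcal R_s=\sqrt{sp/n}+\sqrt\eta\,\Gamma_s .\tag{1}$$

- We construct a corrupted Gaussian sample whose rank-$s$ mean has size $\sqrt\eta\,\Gamma_s$, up to logarithms, and is hidden from low-degree polynomials (Section 3). The outliers are correlated so as to erase the trace of the signal in the Gram matrix. This is what produces the factor $s^{1/4}$.
- We give a polynomial-time filter after which the remaining outliers have influence of order $\mathcal R_s$, up to logarithms, simultaneously for all $s$ (Section 4).
- We deduce matching bounds for matrix means, including the operator norm, and for low-rank learning (Section 5). No data splitting is needed.
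- The route through the operator norm is itself suboptimal. Under the low-degree hypothesis, the guarantee it gives with any efficient gradient estimator is at best of order $\sqrt s\,\mathcal R_1$. The corruption term of this bound exceeds that of $\mathcal R_s$ by a factor of at least $s^{1/4}$.

### 1.2 Related Works

Li et al. [2] give an algorithm for matrix sensing with corrupted covariates, using a sample size quadratic in the side length. They also prove a statistical query lower bound of that order for rank one. Our results give the joint dependence on the rank, the corruption rate and the accuracy, and show that far fewer samples suffice when $\eta$ is small.

Diakonikolas, Hopkins, Pensia and Tiegel [3] certify bounds on sparse singular values through Schatten norms. They obtain robust Gaussian covariance estimation in dimension $p$ from roughly $\eta^2p^2$ samples, with low-degree evidence of optimality. This is the closest precedent for our case $s=1$. We treat general matrix distributions and all ranks. Related tradeoffs appear for sparse means [7, 8], heavy-tailed covariance estimation [9] and dense regression [10].

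| Method | Error, up to logarithms | Data |
|---|---|---|
| CM-MOM [1] | $\sqrt{sp/n}+\sqrt{sp\,\eta}$ | two moments of the gradient |
| Unstructured mean estimation [17] | $\sqrt{d/n}+\sqrt\eta$ | bounded covariance |
| This paper, upper bound | $\mathcal R_s$ | sub-exponential marginals |
| This paper, conditional lower bound | $\mathcal R_s$ | Gaussian |

*Table 1: Guarantees for polynomial-time estimation at rank $s$.*

Several ingredients come from earlier work. The hard instance combines hidden directions [7] with negative spikes [12]. Correlating outliers with inliers is known to help the adversary in robust mean testing [11]. Our calculation uses the fact that cycles of length four govern the distance between asymmetric Wishart and Gaussian matrices [15]. Filtering originates in [16], filtering covariates before minimizing a Lipschitz loss follows [18], and the localization in Theorem 4 follows [19].

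### 1.3 Agenda

Section 2 fixes the setting. Sections 3 and 4 present the hard instance and the filter. Section 5 applies both to mean estimation and learning. Proofs are in the Appendix.

## 2 Setting, Notation and Assumptions

Matrices lie in $\mathbb R^{p\times q}$, with $q\le p\le n$ and $d=pq$. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius, operator and nuclear norms. If $\varsigma_1\ge\varsigma_2\ge\dots$ are the singular values of $A$, we set

$$\|A\|_{(s)}=\Big(\sum_{j\le s}\varsigma_j^2\Big)^{1/2}.$$

Thus $\|\cdot\|_{(1)}=\|\cdot\|_{\rm op}$. Let $[A]_s$ be a best rank-$s$ approximation of $A$. If $M$ has rank at most $s$, then

$$\|[A]_s-M\|_2\le2\sqrt2\,\|A-M\|_{(s)}.\tag{2}$$

Indeed, $[A]_s-M$ has rank at most $2s$, and Weyl's inequality gives $\varsigma_{s+j}(A)\le\varsigma_j(A-M)$. Hence the left side is at most $2\|A-M\|_{(2s)}$.

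The letters $c,C$ denote positive absolute constants. Running times count real arithmetic operations and singular value decompositions.

**Assumption 1.** A clean i.i.d. sample of size $n$ is drawn. The samples in a set $\mathcal O$ of at most $K=\eta n$ indices are then replaced by arbitrary values, which may depend on the clean sample.

**Assumption 2.** The random matrix $Z$ satisfies $(\mathbb E|\langle Z,V\rangle|^m)^{1/m}\le\sigma\|V\|_2$ for all $V$, where $m\ge2$ and $\sigma$ are known.

Our upper bounds carry the factor

$$\Lambda=(m+\log n)^2\,n^{5/m}.$$

For sub-exponential marginals, take $m\approx\log n$. Then both $\sigma$ and $\Lambda$ are polylogarithmic.

## 3 The Lower Bound with Correlated Outliers

We hide a low-rank matrix along a secret direction in the space of sample indices.

**Definition 1.** Fix an integer $K=\eta n\le n/2$ and $\beta\in(0,1/2]$. Under $\mathbb Q$, the matrices $B_1,\dots,B_n$ have independent standard Gaussian entries. Under $\mathbb P$, draw a uniform set $\mathcal O$ of $K$ indices and independent standard Gaussian vectors $u_l\in\mathbb R^p$, $v_l\in\mathbb R^q$. Set

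$$x=\frac{\eta\mathbf 1-\mathbf 1_{\mathcal O}}{\sqrt{n\eta(1-\eta)}},\qquad W=\frac1{\sqrt s}\sum_{l=1}^su_lv_l^\top .$$

Given $(x,W)$, the $B_i$ are jointly Gaussian with means $\sqrt\beta\,x_iW$ and covariance $(I_n-\beta xx^\top)\otimes I_d$.

The vector $x$ has unit norm and is orthogonal to $\mathbf 1$. Without the term $-\beta xx^\top$, the Gram matrix of the sample would reveal $x$ once $\beta$ exceeds order $\sqrt{n/d}$, whatever the rank. With this term, $\beta$ can be larger by a factor $\sqrt s$.

**Theorem 1.** *Let $D\ge C$, $K\ge\sqrt n$ and*

$$\beta\le\min\{1/2,\;D^{-3}\sqrt{sn/d}\}.$$

*Every polynomial $f$ of degree at most $D$ in the entries of $B_1,\dots,B_n$ satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le CD^{-2}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

Theorem 1 is proven in Appendix A.1. The matrices in Definition 1 are dependent, but rescaling their empirical mean makes those outside $\mathcal O$ exactly i.i.d. This gives the following reduction, proven in Appendix A.2.

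**Proposition 1.** *Let $q\ge C$, $sp\le n$ and $300n/d\le\beta\le1/2$, and set $\tau=\sqrt{\beta\eta d/n}$. Suppose that an estimator satisfies $\|\widehat M-M\|_{(s)}\le\tau/12$ with probability at least $3/4$ on $\eta$-corrupted samples from $\mathcal N(M,I_d)$, whenever $\operatorname{rank}M\le s$ and $\|M\|_2\le3\tau$. Then one call to it, with polynomial additional work, gives a test such that*

$$\mathbb P(\text{accept})-\mathbb Q(\text{accept})\ge1/2.$$

To pass from polynomials to algorithms, we use the usual low-degree conjecture [13], for this one family only.

**Hypothesis 1.** Along any sequence of parameters with $d\to\infty$ and $sp\le n\le d$ that satisfies the conditions of Theorem 1 for $D=\lceil\log^2d\rceil$, no polynomial-time test has advantage at least $1/2$.

This hypothesis is unproved, and some general formulations of the conjecture are false [14]. Theorem 1, Proposition 1 and all our upper bounds are independent of it.

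## 4 The Upper Bound with Spectral Filtering

Let $D_i$, $i\in\mathcal S$, be at most $n$ matrices, normalized so that $\sigma=1$. Put $\Lambda_0=C_0(m+\log n)n^{5/m}$ for a large absolute constant $C_0$. We use four kinds of test matrices.

| Test matrix | Threshold |
|---|---|
| $H_1$, the block row $[D_i]_{i\in\mathcal S}$ | $b_1=\Lambda_0\sqrt{np}$ |
| $H_2$, with columns $\operatorname{vec}D_i$ | $b_2=\Lambda_0\sqrt{n\varphi}$ |
| $H_3^{(i)}$ for $i\in\mathcal S$, with columns $\operatorname{vec}(D_iD_j^\top)$, $j\ne i$ | $b_3=\Lambda_0n\sqrt\varphi$ |
| $H_4$, defined below | $b_4=b_3^2$ |

The rows and columns of $H_4$ are indexed by ordered pairs, and

$$(H_4)_{(i,k),(j,l)}=\operatorname{tr}(D_iD_j^\top D_kD_l^\top)\,\mathbf 1\{i,j,k,l\text{ are distinct}\}.$$

Each row and column is *labelled* by the sample indices that define it. The rows of $H_1$ and $H_2$ have empty labels, and those of $H_3^{(i)}$ have label $\{i\}$.

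**Algorithm: Cycle Filter**

- *Initialization:* $\mathcal S$ is the set of all indices.
- While some test matrix has operator norm greater than twice its threshold:
  - Compute its top left and right unit singular vectors $f$ and $g$.
  - Draw a row with probabilities $f_a^2$ and a column with probabilities $g_b^2$.
  - Remove the indices in their labels from $\mathcal S$.
- *Output:* $\mathcal S$.

Every step removes an index, so the running time is polynomial. The algorithm uses neither $s$ nor $\eta$.

**Theorem 2.** *Let the input come from at most $n$ i.i.d. matrices satisfying Assumption 2 with $\sigma=1$, of which at most $K$ are replaced. With probability at least $1-Cn^{-3}$, the filter removes at most $C(K+\log n)$ indices. On the same event, for all $s,k$ and all $x\in[-1,1]^n$ with at most $k$ nonzero entries,*

$$\Big\|\frac1n\sum_{i\in\mathcal S}x_iD_i\Big\|_{(s)}\le3\Lambda_0\Big(\sqrt{sp/n}+\sqrt{k/n}\;\Gamma_s\Big).\tag{3}$$

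*Inequality (3) also holds for the entire clean sample.*

The proof is in Appendix A.3. Since $\varphi\le2p$, we have $\Gamma_s\le(2sp)^{1/4}$. The right side of (3) is therefore at most $C\Lambda\mathcal R_s$ whenever $k\le C(K+\log n)$.

## 5 Applications

### 5.1 Matrix mean estimation

To remove the unknown mean, we filter differences. Take $n=2h$ and write the two halves of the sample as $(A_i)$ and $(A_i')$, indexed by $\mathbb Z/h\mathbb Z$. For each shift $t$, run the filter on $(A_i-A'_{i+t})/(2\sigma)$. Let $\widehat M$ be the average of those $A_i$ whose index is retained by at least $3h/4$ runs.

**Theorem 3.** *Grant Assumption 1 with $\eta\le c$ and $n\ge C$. Suppose that the clean law has mean $M$ and that $A-M$ satisfies Assumption 2. With probability at least $1-Cn^{-2}$,*

$$\|\widehat M-M\|_{(s)}\le C\sigma\Lambda\mathcal R_s\qquad\text{for every }s.$$

The proof is in Appendix A.4. For $s=1$, this is an operator-norm estimator that tolerates $\eta$-corruption, with no rank assumption on $M$. When $M$ has rank $s$, (2) gives the same rate in Frobenius norm.

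**Corollary 1.** *Grant Hypothesis 1. Let $d\to\infty$ with $sp\le n\le d/\log^{13}d$ and $\eta\le1/2$. No polynomial-time estimator achieves*

$$\|\widehat M-M\|_{(s)}\le c\,\mathcal R_s/\log^3d$$

*with probability $3/4$ on $\eta$-corrupted samples from $\mathcal N(M,I_d)$ for all $M$ of rank at most $s$.*

*Proof.* If $\eta\Gamma_s^2\le2sp/n$, restrict $M$ to $s$ fixed columns. The classical lower bound $c\sqrt{sp/n}$ for a Gaussian mean in dimension $sp$ then gives the claim.

Otherwise $K\ge\sqrt n$, because $K<\sqrt n$ would imply $\eta\Gamma_s^2\le\sqrt{2sd}/n\le2sp/n$. Take $D=\lceil\log^2d\rceil$ and the largest $\beta$ allowed by Theorem 1. For large $d$, we have $\beta\ge300n/d$ and $q\ge d/n\ge C$. Moreover, $\tau^2\ge\eta\Gamma_s^2/(2D^3)$. Proposition 1 turns the estimator into a test that contradicts Hypothesis 1. ∎

### 5.2 Low-rank learning

Let $\mathcal L(\theta)=\mathbb E\,\ell(\langle\theta,X\rangle,Y)$ be finite. We use the pseudo-linear growth condition of [1].

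**Assumption 3.** The loss is convex and $1$-Lipschitz in its first argument. The minimizer $\theta^\star$ of $\mathcal L$ has rank at most $s$, and for all $\theta$,

$$\mathcal L(\theta)-\mathcal L(\theta^\star)\ge\frac{\kappa\|\theta-\theta^\star\|_2^2}{\lambda+\|\theta-\theta^\star\|_2}.$$

Run the filter once on the covariates $X_i/\sigma$. Set $\epsilon=C_1\sigma\Lambda\mathcal R_s$ for a large absolute constant $C_1$, and solve the convex problem

$$\widehat\theta\in\operatorname*{argmin}_\theta\ \frac1n\sum_{i\in\mathcal S}\ell(\langle\theta,X_i\rangle,Y_i)+\frac{\epsilon}{\sqrt s}\|\theta\|_{\rm nuc}.\tag{4}$$

**Theorem 4.** *Grant Assumptions 1 and 3, and let $X$ satisfy Assumption 2. If $\epsilon\le\kappa/10$, then with probability at least $1-Cn^{-3}$,*

$$\|\widehat\theta-\theta^\star\|_2\le10\lambda\epsilon/\kappa .$$

The proof is in Appendix A.5. The bound is sharp already for logistic regression.

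**Corollary 2.** *Grant the conditions of Corollary 1, with $\eta\le1/2700$. Consider the logistic loss, with $Y$ uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N(YM,I_d)$, where $\operatorname{rank}M\le s$ and $\|M\|_2\le1$. These problems satisfy Assumptions 2 and 3 with $\sigma\le C\sqrt m$, $\lambda=1$ and $\kappa\ge c$. No polynomial-time estimator achieves*

$$\|\widehat\theta-\theta^\star\|_2\le c\min\{1,\mathcal R_s\}/\log^3d$$

*with probability $3/4$ on all of them under $\eta$-corruption.*

*Proof.* Bayes' formula gives $\theta^\star=2M$. The bound on $\sigma$ follows from Gaussian moments.

For $\|V\|_2=1$, the variable $\langle X,V\rangle$ has second moment at least $1$ and bounded fourth moment. For $\|\theta\|_2\le3$, Chebyshev's inequality and Cauchy–Schwarz then give

$$\mathbb E\big[\langle X,V\rangle^2\mathbf 1\{|\langle\theta,X\rangle|\le C\}\big]\ge1/2.$$

Thus $\nabla^2\mathcal L\succeq cI$ within distance $1$ of $\theta^\star$. Convexity yields Assumption 3.

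Given a corrupted sample $(A_i)$ from $\mathcal N(M,I_d)$, draw independent signs $Y_i$ and set $X_i=Y_iA_i$. This is a corrupted logistic sample, and $\widehat\theta/2$ estimates $M$. Repeat the proof of Corollary 1 with $\beta$ replaced by $\min\{\beta,n/(9\eta d)\}$. This value is still at least $300n/d$, and $\tau$ becomes $\min\{\tau,1/3\}$, so that $3\tau\le1$. ∎

In the regime of these corollaries, and up to logarithms, the sample size that an efficient method needs for a small error $\rho\gg\sqrt\eta$ is therefore

$$n\approx\frac{sp}{\rho^2}+d\,\min\Big\{\frac{s\eta^2}{\rho^4},\frac{\eta}{\rho^2}\Big\}.$$

## 6 Conclusion

Under the low-degree hypothesis, the best corruption factor for efficient low-rank estimation is $\Gamma_s$, up to logarithms. It grows like the fourth root of the rank until $s\approx d/n$, and is then independent of the rank.

Our lower bound applies to any heavy-tailed class that contains the Gaussian instances. Our upper bound loses a factor $n^{5/m}$ with $m$ moments, so the exact efficient rate under the weak moment conditions of [1] remains open. It would also be interesting to derive Hypothesis 1 from a standard average-case assumption.

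## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $h_\alpha$ be the orthonormal Hermite polynomials for $\mathbb Q$, and set $a_k=\sum_{|\alpha|=k}(\mathbb E_{\mathbb P}h_\alpha)^2$. By Cauchy–Schwarz, it suffices to show that $\sum_{k=1}^Da_k\le CD^{-4}$.

For small $t=(t_1,\dots,t_n)\in(\mathbb R^{p\times q})^n$, write $t_x=\sum_ix_it_i$. The Hermite generating function is

$$\sum_\alpha\frac{t^\alpha}{\sqrt{\alpha!}}\mathbb E_{\mathbb P}h_\alpha=\mathbb E_{\mathbb P}\,e^{\langle t,B\rangle-\|t\|_2^2/2}=\mathbb E_x\Phi(\sqrt\beta\,t_x),\tag{5}$$

where $\Phi(z)=\mathbb E\,e^{\langle z,W\rangle-\|z\|_2^2/2}$. Gaussian integration gives $\mathbb E\,e^{\langle z,W\rangle}=\det(I-zz^\top/s)^{-s/2}$. Expanding the logarithm, the quadratic term cancels:

$$\Phi(z)=\exp\Big(\sum_{j\ge2}\frac{s^{1-j}}{2j}\operatorname{tr}\big((zz^\top)^j\big)\Big).$$

The polynomial $\operatorname{tr}((zz^\top)^j)$ is represented by a tensor of order $2j$ with $d^j$ entries equal to $1$ and all others zero. This tensor has Euclidean norm $d^{j/2}$. Norms multiply under tensor products, and $s^{1-j}\le s^{-j/2}$ for $j\ge2$. Hence the degree-$k$ part of $\Phi$ is $\langle T_k,z^{\otimes k}\rangle$ for a tensor satisfying

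$$\|T_k\|_2\le(d/s)^{k/4}\,[y^k]\exp\Big(\sum_{j\ge2}\frac{y^{2j}}{2j}\Big)\le(d/s)^{k/4}.$$

Here $[y^k]$ extracts a coefficient, and the last step compares with $\exp(\sum_{j\ge1}y^j/j)=1/(1-y)$. We take $T_k=0$ unless $k$ is even and at least $4$.

The quantity $a_k$ equals $k!$ times the squared norm of the symmetric tensor representing the degree-$k$ part of (5). That part is represented by $\beta^{k/2}\,\mathbb E[x^{\otimes k}]\otimes T_k$, and symmetrization does not increase the norm. With $x'$ an independent copy of $x$, we obtain

$$a_k\le k!\,\beta^k(d/s)^{k/2}\,\mathbb E|\langle x,x'\rangle|^k .$$

Now

$$\langle x,x'\rangle=\frac{|\mathcal O\cap\mathcal O'|-\eta K}{K(1-\eta)}.$$

The overlap is hypergeometric, so it is dominated in convex order by $\mathrm{Bin}(K,\eta)$ [22, Theorem 4]. Bernstein's moment bound and $K\ge\sqrt n$ give

$$(\mathbb E|\langle x,x'\rangle|^k)^{1/k}\le C\big(\sqrt{k/n}+k/K\big)\le Ck/\sqrt n .$$

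For $k\le D$, it follows that

$$a_k\le\big(Ck^2\beta\sqrt{d/(sn)}\big)^k\le(C/D)^k .$$

Summing over $k\ge4$ finishes the proof. ∎

### A.2 Proof of Proposition 1

Let $\gamma=\beta\eta/(1-\eta)$, let $\bar B$ be the empirical mean, and set

$$A_i=B_i+(\sqrt{1+\gamma}-1)\bar B .$$

Under $\mathbb P$, condition on $(x,W)$. Since $x\perp\mathbf 1$, the $A_i$ are jointly Gaussian with means $\sqrt\beta\,x_iW$ and covariance

$$\Big(I_n+\frac\gamma n\mathbf 1\mathbf 1^\top-\beta xx^\top\Big)\otimes I_d .$$

For $i,j\notin\mathcal O$, we have $\beta x_ix_j=\gamma/n$. The matrices $(A_i)_{i\notin\mathcal O}$ are therefore i.i.d. with law $\mathcal N(M,I_d)$, where $M=\sqrt{\gamma/n}\,W$ has rank at most $s$. Thus $(A_i)$ is an $\eta$-corrupted sample from this law.

Run the estimator on $(A_i)$ and put $V=[\widehat M]_s/\|[\widehat M]_s\|_2$, rejecting if the denominator is zero. Accept when

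$$\Psi:=\Big(\sum_i\langle B_i,V\rangle^2\Big)^{1/2}>4\sqrt n .$$

*Under $\mathbb Q$.* The statistic $\Psi$ is at most the supremum of $\sum_iy_i\langle B_i,V'\rangle$ over unit vectors $y$ and unit matrices $V'$ of rank at most $s$. By the Chevet–Gordon inequality, this supremum has mean at most $\sqrt n+\sqrt s(\sqrt p+\sqrt q)\le3\sqrt n$. It is $1$-Lipschitz in $B$, so the test accepts with probability at most $e^{-n/2}$.

*Under $\mathbb P$.* Expanding

$$\|W\|_2^2=\frac1s\sum_{l,l'}\langle u_l,u_{l'}\rangle\langle v_l,v_{l'}\rangle$$

shows that it has mean $d$ and variance at most $10d^2/q$. Except with probability $C/q$, we thus have $\sqrt d/2\le\|W\|_2\le2\sqrt d$, and hence $\tau/2\le\|M\|_2\le3\tau$.

If the estimator also succeeds, (2) gives $\|[\widehat M]_s-M\|_2\le\|M\|_2/2$. Consequently $\langle V,W\rangle\ge\frac{\sqrt3}2\|W\|_2$.

Finally, $\sum_ix_iB_i=\sqrt\beta\,W+\sqrt{1-\beta}\,G$ with $G$ standard Gaussian. Except with probability $e^{-n/2}$, we have $\|G\|_{(s)}\le3\sqrt n$. On these events,

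$$\Psi\ge\Big\langle\sum_ix_iB_i,V\Big\rangle\ge\frac{\sqrt3}4\sqrt{\beta d}-3\sqrt n\ge4.5\sqrt n .$$

The advantage is at least $3/4-C/q-2e^{-n/2}\ge1/2$. ∎

### A.3 Proof of Theorem 2

For a random matrix $F$, write $|F|_m=(\mathbb E\|F\|_{\rm op}^m)^{1/m}$. We use two consequences of the matrix moment inequalities in [20, Theorem A.1].

First, let $F_1,\dots,F_k$, with $k\le n$, be i.i.d. copies of a matrix $F$ with at most $(n+d)^2$ rows. Then

$$\big|[F_1\cdots F_k]\big|_m\le\sqrt n\,\|\mathbb EFF^\top\|_{\rm op}^{1/2}+\chi|F|_m,\qquad \chi=C\sqrt{m+\log n}\;n^{1/m}.\tag{6}$$

This is the inequality for positive semidefinite summands, applied to $F_iF_i^\top$ with exponent $m/2$. We used $\mathbb E\max_i\|F_i\|_{\rm op}^m\le n|F|_m^m$ and $d\le n^2$.

Second, let $Z_i$ be at most $n$ i.i.d. matrices satisfying Assumption 2 with $\sigma=1$, and let $\varepsilon_i$ be independent random signs. The inequality for symmetric summands, applied to Hermitian dilations, gives

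$$\Big|\sum_i\varepsilon_iZ_i\Big|_m\le C(m+\log n)\,n^{1/m}\sqrt{np}.\tag{7}$$

Here the matrix variance of each summand is at most $p$, and $|Z_i|_m\le\sqrt d\le\sqrt{np}$.

The bound $|Z_i|_m\le\sqrt d$ is a case of the following fact. If $T$ is a multilinear map into a Euclidean space and the $Z_j$ are independent copies of $Z$, then

$$\big(\mathbb E\|T(Z_1,\dots,Z_r)\|_2^m\big)^{1/m}\le\|T\|_{\rm HS}.\tag{8}$$

For $r=1$, apply Minkowski's inequality in $L_{m/2}$ to the sum of the squared coordinates. For larger $r$, condition and iterate.

**Lemma 1.** *With probability at least $1-Cn^{-3}$, every test matrix of the clean sample has norm at most its threshold.*

*Proof.* Let $D$ be a clean sample point and $a=\operatorname{vec}D$. Then $\mathbb Eaa^\top\preceq I_d$ and $\mathbb EDD^\top\preceq qI_p$. Inequalities (6) and (8) give

$$|H_1|_m\le2\chi\sqrt{np},\qquad|H_2|_m\le2\chi\sqrt{n\varphi}.$$

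Conditionally on $D_i$, the columns of $H_3^{(i)}$ are i.i.d. Their second moment matrix has norm at most $\|D_i\|_2^2$. By (8), their length has $L_m$ norm at most $\sqrt p\,\|D_i\|_2$. Since $p\le n$, we get

$$|H_3^{(i)}|_m\le(\sqrt n+\chi\sqrt p)\sqrt d\le2\chi n\sqrt\varphi .$$

For $H_4$, give each index an independent uniform colour in $\{1,2,3,4\}$. Keep only the entries for which $i,j,k,l$ have colours $1,2,3,4$ respectively. The expectation of this matrix over the colouring is $4^{-4}H_4$. It therefore suffices to bound it for a fixed colouring.

There is a $d^2\times d^2$ permutation matrix $\Pi$ such that

$$\operatorname{tr}(D_iD_j^\top D_kD_l^\top)=(a_i\otimes a_k)^\top\Pi\,(a_j\otimes a_l).$$

Up to zero rows and columns, the coloured matrix is thus

$$(\mathbf a_1\otimes\mathbf a_3)^\top\Pi\,(\mathbf a_2\otimes\mathbf a_4),$$

where the $\mathbf a_r$ are independent data matrices, each with at most $n$ i.i.d. columns.

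Let $L$ be a fixed matrix of compatible size, and let $\mathbf a$ be one of these data matrices. Apply (6) to $F=L(a\otimes I)$. Since $\mathbb EFF^\top\preceq LL^\top$,

$$|L(\mathbf a\otimes I)|_m\le\sqrt n\,\|L\|_{\rm op}+\chi\,|L(a\otimes I)|_m .$$

The same holds for the other tensor factor and, by transposition, for multiplication on the left.

Apply this four times, conditioning each time on the other variables and using Minkowski's inequality. Each data matrix is replaced either by $I_d$, at cost $\sqrt n$, or by a single random column, at cost $\chi$. This leaves sixteen terms.

Consider a term with $r$ single columns. If $r\le2$, its operator norm is at most the product of their lengths, which has $L_m$ norm at most $d^{r/2}$. If $r\ge3$, it is a vector or a scalar, and (8) bounds its $L_m$ norm by $\|\Pi\|_2=d$. Therefore

$$|H_4|_m\le4^4\big(n^2+4\chi n^{3/2}\sqrt d+6\chi^2nd+4\chi^3\sqrt n\,d+\chi^4d\big)\le C\chi^4n^2\varphi .$$

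By Markov's inequality, each of the at most $n+3$ test matrices exceeds $n^{4/m}$ times its moment bound with probability at most $n^{-4}$. The thresholds exceed these values when $C_0$ is large. ∎

**Lemma 2.** *On the event of Lemma 1, the filter removes at most $C(K+\log n)$ indices, except with probability $n^{-4}$.*

*Proof.* Suppose that a test matrix $H$ with threshold $b$ has $\|H\|_{\rm op}>2b$. Split its top singular vectors as $f=f_0+f_1$ and $g=g_0+g_1$, where $f_1,g_1$ are supported on the labels containing an outlier.

The rows and columns with clean labels form a submatrix of a clean test matrix. Hence

$$\|H\|_{\rm op}=f^\top Hg\le b+\|H\|_{\rm op}(\|f_1\|_2+\|g_1\|_2).$$

It follows that $\max\{\|f_1\|_2^2,\|g_1\|_2^2\}\ge1/16$. Each step thus removes an outlier with conditional probability at least $1/16$, and no step can occur once all outliers are gone.

By Chernoff's bound, there are at most $\lceil32K+512\log n\rceil$ steps, except with probability $n^{-4}$. Each step removes at most four indices. ∎

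**Lemma 3.** *If every test matrix on $\mathcal S$ has norm at most twice its threshold, then (3) holds.*

*Proof.* Write $E_i=x_iD_i$, $E=\sum_iE_i$ and $E_{-i}=E-E_i$. Note that $\|x\|_2^2\le k$. The test $H_2$ gives

$$\|E\|_{(s)}^2\le\|E\|_2^2\le4\Lambda_0^2\,kn\varphi.\tag{9}$$

Next, decompose $EE^\top=\sum_iE_iE_i^\top+\Xi$, where $\Xi=\sum_{i\ne j}E_iE_j^\top$. Taking the trace against orthogonal projections of rank at most $s$ and using $H_1$, we find

$$\|E\|_{(s)}^2\le4sb_1^2+\sqrt s\,\|\Xi\|_2.\tag{10}$$

The matrix $\Xi$ is symmetric, so

$$\|\Xi\|_2^2=\sum_{i\ne j,\;i'\ne j'}\operatorname{tr}(E_iE_j^\top E_{i'}E_{j'}^\top).$$

The terms with four distinct indices sum to $(x\otimes x)^\top H_4(x\otimes x)\le2b_4k^2$. We treat the others by inclusion–exclusion over the events $j=i'$, $i=j'$, $i=i'$ and $j=j'$.

The first two events each contribute $\sum_i\|E_iE_{-i}^\top\|_2^2$. The last two each contribute $\sum_i\operatorname{tr}((E_iE_{-i}^\top)^2)$, which is no larger. Only two pairwise intersections are nonempty, and there are no triple intersections. Their total contribution is

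$$-\sum_{i\ne j}\Big(\|E_iE_j^\top\|_2^2+\operatorname{tr}\big((E_iE_j^\top)^2\big)\Big)\le0 .$$

The test $H_3^{(i)}$ gives $\|E_iE_{-i}^\top\|_2^2\le4b_3^2kx_i^2$. Altogether,

$$\|\Xi\|_2^2\le2b_4k^2+16b_3^2k^2=18b_3^2k^2 .$$

Substituting in (10), we obtain

$$\|E\|_{(s)}^2\le4\Lambda_0^2\,snp+5\Lambda_0\,kn\sqrt{s\varphi}.$$

Taking the smaller of this bound and (9) proves (3). ∎

Lemma 3 applies to the output of the filter by its stopping rule, and to the clean sample by Lemma 1. Together with Lemma 2, this proves Theorem 2. ∎

### A.4 Proof of Theorem 3

Take $\sigma=1$, and let $Z_i,Z_i'$ be the centered clean samples in the two halves. For each shift $t$, the clean differences are i.i.d. and satisfy Assumption 2. At most $K$ of them are corrupted.

With probability at least $1-Cn^{-2}$, Theorem 2 holds for all $h$ runs, and its clean conclusion holds for $(Z_i)$ and $(Z'_i)$. By symmetrization, (7) and Markov's inequality, we may also assume that

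$$\Big\|\sum_iZ_i\Big\|_{(s)}\le\sqrt s\,\Big\|\sum_iZ_i\Big\|_{\rm op}\le Cn\Lambda\mathcal R_s .$$Let $\mathcal S$ be the set of indices used in $\widehat M$. Every other index is removed by more than $h/4$ runs. Hence $h-|\mathcal S|\le C(K+\log n)\le h/2$.

Fix an outlier $i\in\mathcal S$. Let $T_i$ be the set of shifts that retain $i$ and pair it with an inlier. Then $|T_i|\ge3h/4-K\ge h/2$. Writing $D_i^{(t)}=(A_i-A'_{i+t})/2$, we have

$$\sum_{i\in\mathcal S\cap\mathcal O}(A_i-M)=\frac1h\sum_t\ \sum_{i\in\mathcal S\cap\mathcal O}\frac{h\,\mathbf 1\{t\in T_i\}}{|T_i|}\big(2D_i^{(t)}+Z'_{i+t}\big).$$

For each $t$, the inner sum has at most $K$ nonzero coefficients, all in $[0,2]$, and involves only indices retained by run $t$. By (3), the whole expression has $\|\cdot\|_{(s)}$ norm at most $Cn\Lambda\mathcal R_s$.

The inliers in $\mathcal S$ contribute $\sum_iZ_i$ minus a sum of at most $C(K+\log n)$ of the $Z_i$. The clean version of (3) bounds the latter in the same way. Dividing by $|\mathcal S|\ge n/4$ finishes the proof. ∎

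### A.5 Proof of Theorem 4

Let $r=10\lambda\epsilon/\kappa\le\lambda$ and

$$\mathcal B=\{\Delta:\|\Delta\|_2\le r,\ \|\Delta\|_{\rm nuc}\le8\sqrt s\,r\}.$$

Every matrix $Z$ satisfies $\|Z-[Z]_s\|_{\rm op}\le\|Z\|_{(s)}/\sqrt s$. Therefore

$$\langle Z,\Delta\rangle\le9r\|Z\|_{(s)}\qquad\text{for }\Delta\in\mathcal B.\tag{11}$$

Let $J(\Delta)$, $J_n(\Delta)$ and $\widehat J(\Delta)$ be the increments from $\theta^\star$ to $\theta^\star+\Delta$ of, respectively, the population risk, the clean empirical risk and the first term of (4). Denote the clean covariates by $X_i^\circ$. Since the loss is $1$-Lipschitz,

$$|\widehat J(\Delta)-J_n(\Delta)|\le\frac1n\sum_{i\in\mathcal S\cap\mathcal O}|\langle X_i,\Delta\rangle|+\frac1n\sum_{i\in\mathcal O\cup\mathcal S^c}|\langle X_i^\circ,\Delta\rangle| .$$

Each sum is the scalar product of $\Delta$ with a signed sum of at most $C(K+\log n)$ covariates. By Theorem 2 and (11), the right side is at most $C\sigma\Lambda\mathcal R_sr$ on $\mathcal B$.

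Symmetrization and the contraction principle [21, Theorem 4.12] give

$$\Big(\mathbb E\sup_{\mathcal B}|J_n-J|^m\Big)^{1/m}\le\frac{C\sqrt s\,r}{n}\Big|\sum_i\varepsilon_iX_i^\circ\Big|_m .$$

Apply (7) and Markov's inequality. For large $C_1$, we conclude that $\sup_{\mathcal B}|\widehat J-J|\le\epsilon r$ with probability at least $1-Cn^{-3}$.

To handle the penalty, let $\Delta_2$ be the part of $\Delta$ orthogonal to both the row and column spaces of $\theta^\star$. Then $\|\theta^\star+\Delta_2\|_{\rm nuc}=\|\theta^\star\|_{\rm nuc}+\|\Delta_2\|_{\rm nuc}$. The matrix $\Delta-\Delta_2$ has rank at most $2s$ and Frobenius norm at most $\|\Delta\|_2$. Hence, on $\mathcal B$,

$$\|\theta^\star+\Delta\|_{\rm nuc}-\|\theta^\star\|_{\rm nuc}\ge\|\Delta\|_{\rm nuc}-3\sqrt s\,r .$$

The increment of the objective in (4) is therefore at least

$$J(\Delta)-4\epsilon r+\frac{\epsilon}{\sqrt s}\|\Delta\|_{\rm nuc}.$$

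On the boundary of $\mathcal B$, either $\|\Delta\|_{\rm nuc}=8\sqrt s\,r$, or $\|\Delta\|_2=r$ and $J(\Delta)\ge\kappa r^2/(2\lambda)=5\epsilon r$. Since $J\ge0$, the increment is at least $\epsilon r$ in both cases.

By convexity, it is also at least $\epsilon r$ outside $\mathcal B$. Every minimizer of (4), and every point that minimizes it to within less than $\epsilon r$, thus lies in $\theta^\star+\mathcal B$. ∎
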